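# Dual Descent Methods with Self-Paced Goals: Cost Bounds in Euclidean and Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** We study dual descent methods whose objective depends on a finite-dimensional goal. The goal follows an arbitrary locally Lipschitz path, which may be chosen in response to the iterates. It moves only while the tension (the least norm of a subgradient) is at most a definable tolerance, and descent steps are made only while the tension is at least a fraction $\kappa$ of that tolerance. We treat definable composite objectives in $\mathbb R^n$, and analytic functionals on Hilbert spaces under Fredholm and compactness conditions. For bounded processes whose tension is Lipschitz in the goal or in the position, the total cost of change is at most $C\kappa^{-1}(1+\operatorname{Var}(\Phi\circ p))$. Here $p$ is the goal path and $\Phi$ is a bounded definable map independent of it. For a monotone scalar goal, the bound depends neither on the timing nor on the size of a constant tolerance in $]0,1]$. The order $\kappa^{-1}$ is optimal, and without the lower threshold convergence fails for a polynomial objective on the plane. A continuous-time version for scalar goals applies to the Allen–Cahn equation in dimension at most three. It gives a variation bound uniform in the viscosity for analytic loads, and convergence under a forcing $(1+t)^{-\alpha}\phi$ for every $\alpha>0$.

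**Keywords** Dual descent · Moving goals · Tension systems · O-minimal structure · Lojasiewicz–Simon theory · Variational rationality

**Mathematics Subject Classification** 90C30 · 49J52 · 35B40 · 03C64

## 1 Introduction

Bento, Cruz Neto, Soubeyran and Sousa Júnior [1] extended the dual descent method of Alaa and Pierre [2] to quasi-distances. In this method the decrease of the objective controls both the cost of a step and the subgradient after it. These conditions are weaker than those of Attouch et al. [3], and they still give finite length under the Kurdyka–Lojasiewicz property.

The motivation in [1] is Lewin's theory of tension systems [4], formalized by the variational rationality (VR) approach of Soubeyran [5]. An agent alternates between striving for a goal, which reduces tension, and revising the goal, which produces it. The analysis in [1] covers reduction and sets production aside. It leaves open whether an agent who does both ever settles down. The same question arises for continuation methods that update a parameter according to the current residual.

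We give an answer in terms of the tension alone. Suppose that the agent revises the goal only when the tension is at most $\varepsilon$, and acts only when it is at least $\kappa\varepsilon$. Under the tameness, boundedness and Lipschitz assumptions of Sect. 3, Theorem 3.1 gives
$$\sum_k q(x^k,x^{k+1})\le \frac C\kappa\big(1+\operatorname{Var}(\Phi\circ p)\big).$$
The map $\Phi$ is bounded and definable even if the tolerance tends to zero. Neither the goal path nor the timing of the phases has to be definable. Critical points may be degenerate and non-isolated, and the position may range over a Hilbert space. In the other direction, Theorem 5.1 shows that releasing the tension too thoroughly can destroy convergence.

These results relate to earlier work as follows.

(i) For a fixed objective, finite length goes back to Lojasiewicz. It was extended to definable functions by Kurdyka [6] (see Josz [7] for uniform bounds) and to infinite dimension by Simon [8]. These arguments rely on a decreasing objective value, which goal revision destroys.

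(ii) Daniilidis and Drusvyatskiy [9] proved finite length for bounded trajectories swept by a definable moving set. This is the closest result that we know. It concerns a single parameter, finite dimension and the exact sweeping dynamics. Our Lemma 2.1 extends their curve selection idea to several parameters.

(iii) A threshold on the tension resembles dry friction of size $\varepsilon$. The usual energy estimate for such systems [10] gives a variation of order $1/\varepsilon$. Our bound is uniform in $\varepsilon$ along definable paths (Corollary 3.1), and on average over the translates of any path of finite length (Corollary 3.2).

(iv) For analytic parabolic equations with a decaying forcing, the convergence theorems of Huang and Takáč [11] and Chill and Jendoubi [12] cover decay like $t^{-\alpha}$ with $\alpha>1$. For vanishing viscosity limits, Agostiniani and Rossi [13] obtain compactness without a variation bound, assuming isolated critical points. Theorem 3.2 and Corollary 3.3 reach every $\alpha>0$ for forcings of a fixed profile, and supply a variation bound for analytic energies in Hilbert spaces.

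We also borrow Kurdyka's selection of points of nearly least slope [6], Simon's use of the Lyapunov–Schmidt reduction [8], and the idea from [14] of correcting a control function by a term that depends only on a parameter.

Section 2 collects the tools. In Sect. 3 we state the method and prove the main results. Section 4 gives the VR reading, and Sect. 5 compares partial and deep release of tension. Section 6 concludes.

## 2 Preliminaries on Nonsmooth Analysis and Definable Sets

We write $\partial h$ for the limiting subdifferential and $\operatorname{Var}$ for the pointwise total variation of a map on an interval. The letters $c$ and $C$ denote positive constants that may change from line to line.

*Definable* refers to a fixed o-minimal expansion of the real field. Examples are the semialgebraic sets, $\mathbb R_{\rm an}$ and $\mathbb R_{\rm an,exp}$. We use the following standard facts; see [15].

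(F1) Definable sets have finite decompositions into $C^1$ cells on which finitely many given definable maps are $C^1$.

(F2) A definable family of nonempty sets has a definable selection.

(F3) In a definable family, uniformly bounded functions of one variable have uniformly bounded variation, and finite sets have uniformly bounded cardinality. Sets of dimension at most $e$ in a fixed ball have uniformly bounded $e$-dimensional measure.

A subset of a definable $C^1$ manifold of pure dimension is called *large* if it is definable, open and dense. Its complement then has smaller dimension.

We also use the projection formula of Bolte et al. [16]. If $h:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and definable, then $\operatorname{dom}h$ has a finite partition into definable $C^1$ manifolds $S_i$ on which $h$ is $C^1$. Moreover, every element of $\partial h(x)$, $x\in S_i$, projects orthogonally on $T_xS_i$ to the gradient of $h|_{S_i}$.

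**Lemma 2.1** *Let $Q$ be a definable $C^1$ manifold of pure dimension, and let $S$ be a bounded definable $C^1$ manifold, whose components may have different dimensions. Let $W$ be a bounded definable $C^1$ function on an open definable set $U\subset Q\times S$. Then there are a large set $Q'\subset Q$ and a bounded definable $C^1$ map $\Phi$ on $Q'$ such that*
$$|D_pW(p,z)v|\le\big(1+\|\nabla_zW(p,z)\|\big)\,\|D\Phi(p)v\|$$
*whenever $p\in Q'$, $(p,z)\in U$ and $v\in T_pQ$.*

*Proof* By (F1) we may assume that $Q$ is open in $\mathbb R^e$. Put
$$\ell_{p,z}=\frac{D_pW(p,z)}{1+\|\nabla_zW(p,z)\|},\qquad \mathcal L_p=\{\ell_{p,z}:(p,z)\in U\}.$$
If $z(\cdot)$ is a $C^1$ map with graph in $U$, the chain rule gives
$$|\ell_{p,z(p)}v|\le |D[W(\cdot,z(\cdot))](p)v|+\|Dz(p)v\|.\tag{1}$$

Suppose that $\mathcal L_p$ is unbounded for every $p$ in a box. By (F2) there is a definable family of maps $z_N$ on the box with $\|\ell_{p,z_N(p)}\|\ge N$. Each $z_N$ is $C^1$ almost everywhere. Integrate (1) over the box, with $v$ running through the coordinate vectors. By Fubini's theorem and (F3), the right-hand sides have integrals bounded independently of $N$. This is a contradiction, so $\mathcal L_p$ is bounded on a large set.

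After shrinking this set, the dimension $j$ of the span of $\mathcal L_p$ is locally constant. By (F2), select $z_1(p),\dots,z_j(p)$ so that the $j$-volume spanned by the forms $\ell_{p,z_i(p)}$ is at least half of its supremum. These forms are a barycentric spanner in the sense of [17]: by Cramer's rule, every element of $\mathcal L_p$ is a combination of them with coefficients in $[-2,2]$. The $z_i$ are $C^1$ on a large set. By (1), a constant multiple of $(z_i,W(\cdot,z_i))_{i\le j}$, padded with zeros, is the required map. □

## 3 Dual Descent Methods with Moving Goals

Let $X$ be a set of positions with a quasi-distance $q$. Thus $q\ge0$ satisfies the triangle inequality, and $q(x,y)=q(y,x)=0$ exactly when $x=y$. Let $P\subset\mathbb R^d$ be a bounded definable set of goals, and let $\mathcal R\subset P\times X$ be a set of *admissible states*.

Each $(p,x)\in\mathcal R$ has a value $f_p(x)\in\mathbb R$ and a *tension* $s_p(x)\in[0,+\infty]$. We assume that $p'\mapsto f_{p'}(x)$ is $C^1$ near $p$, and we denote its derivative by $D_pf(p,x)$.

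**Definition 3.1** The family is *tame* if there are $K\ge1$, a manifold $S$ as in Lemma 2.1, and a bounded definable $C^1$ function $F$ on an open definable subset of $\mathbb R^d\times S$, with the following properties. First, $|f|\le K$ on $\mathcal R$. Second, for each $(p,x)\in\mathcal R$ with $s=s_p(x)<+\infty$, there is $z$ such that
$$|F(p,z)-f_p(x)|\le Ks^2,\quad \|\nabla_zF(p,z)\|\le Ks,\quad \|D_pF(p,z)-D_pf(p,x)\|\le Ks.\tag{2}$$

We call $F$ a *model*. Finitely many models can be merged into one by using their index as an extra coordinate of $z$.

**Proposition 3.1** *The following families are tame.*

(i) *Let $X=\mathbb R^n$ and $f_p(x)=h(x)+g(p,x)$. Here $h$ is proper, lower semicontinuous and definable, and $g$ is definable and $C^1$ on $O\times\mathbb R^n$, with $O\supset P$ open. Take $s_p(x)=\operatorname{dist}(0,\partial f_p(x))$ and, for some $M>0$,*
$$\mathcal R=\{(p,x):p\in P,\ \|x\|\le M,\ |f_p(x)|\le M\}.$$

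(ii) *Assume that the structure contains $\mathbb R_{\rm an}$. Let $X=\mathcal V$ be a Hilbert space, continuously embedded in a Hilbert space $\mathcal H$. Let $f$ be real analytic on $O\times\mathcal V$, with $O\supset\overline P$ open. Take $\mathcal R=P\times B$, with $B\subset\mathcal V$ closed, and*
$$s_p(x)=\sup\{D_xf(p,x)v: v\in\mathcal V,\ \|v\|_{\mathcal H}\le1\}.$$
*Assume that, on $\overline P\times B$:*

- *$f$ and $D_pf$ are bounded;*
- *every sequence along which $\|D_xf\|_{\mathcal V^*}\to0$ has a convergent subsequence;*
- *$D_x^2f:\mathcal V\to\mathcal V^*$ is Fredholm wherever $D_xf=0$.*

*Proof* (i) Restrict $f$ to the sets $O\times S_i$ given by the projection formula, and then to the parts where $\|x\|<M+1$ and $|f|<M+1$. Since $\partial f_p=\partial h+\nabla_xg$, these models satisfy (2) with $z=x$.

(ii) Write $\nabla f$ for the $\mathcal V$-gradient in $x$, so that $\|\nabla f\|\le Cs$. Let $(p_0,x_0)\in\overline P\times B$ be critical. Let $N$ be the finite-dimensional kernel of the Hessian there, and let $\Pi$ be the orthogonal projection onto $N^\perp$.

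The Hessian is an isomorphism of $N^\perp$. Hence the analytic implicit function theorem gives $\psi(p,z)\in N^\perp$, for $(p,z)$ near $(p_0,0)$ in $\mathbb R^d\times N$, such that
$$\Pi\nabla f(p,\bar x)=0,\qquad \bar x:=x_0+z+\psi(p,z).$$
The function $F(p,z)=f_p(\bar x)$ is analytic, so it is bounded and definable on a small box.

For $(p,x)$ near $(p_0,x_0)$, let $z$ be the $N$-component of $x-x_0$. Then $\|x-\bar x\|\le C\|\Pi\nabla f(p,x)\|\le Cs$. The vector $\nabla f(p,\bar x)\in N$ is orthogonal to $x-\bar x$ and to the derivatives of $\psi$. Therefore
$$|F(p,z)-f_p(x)|\le C\|x-\bar x\|^2,\qquad \nabla_zF=\nabla f(p,\bar x),\qquad D_pF=D_pf(p,\bar x).$$
Since the derivatives of $f$ are locally Lipschitz, (2) holds near $(p_0,x_0)$.

By the compactness assumption, finitely many such neighborhoods cover the critical set, and outside them $s\ge s_0>0$. There the model $F=0$, with $S$ a point, satisfies (2) for large $K$. □

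**Assumption 3.1** There is $L\ge0$ such that one of the following holds for all admissible states involved:

(L1) $s_{p'}(x)\le s_p(x)+L\|p-p'\|$;

(L2) $s_p(x)\le s_p(y)+Lq(x,y)$.

In case (i), (L1) holds if $\nabla_xg$ is uniformly Lipschitz in $p$. Condition (L2) holds if $h=0$, $\nabla_xg$ is uniformly Lipschitz in $x$, and $q(x,y)\ge\beta_1\|x-y\|$ with $\beta_1>0$.

**Method 3.1** *Fix $a,b>0$, $\kappa\in\,]0,1]$ and a definable tolerance $\varepsilon:P\to\,]0,+\infty[$. Choose a locally Lipschitz path $p(\cdot)$ in $P$, times $t_0\le t_1\le\cdots$ and positions $x^0,x^1,\dots$, finite or infinite in number. Put $p_k=p(t_k)$ and $A_k=f_{p_k}(x^k)-f_{p_k}(x^{k+1})$. Require that all states appearing below be admissible and that*
$$a\,q^2(x^k,x^{k+1})\le A_k,\qquad\text{(worthwhile change)}\tag{3}$$
$$b\,s_{p_k}(x^{k+1})^2\le A_k,\qquad\text{(curvature condition)}\tag{4}$$
$$s_{p(t)}(x^{k+1})\le\varepsilon(p(t)),\quad t_k<t<t_{k+1},\qquad\text{(tolerable goal revision)}\tag{5}$$
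$$s_{p_k}(x^k)\ge\kappa\,\varepsilon(p_k).\qquad\text{(action only under tension)}\tag{6}$$

**Remark 3.1** Conditions (3) and (4) are those of [1], with the step parameters absorbed in $a$ and $b$. Exact proximal steps in $\mathbb R^n$, or for the norm of $\mathcal H$, satisfy them. Equal times $t_k$ represent several steps for the same goal. Nothing is assumed about how the path and the times are chosen.

A typical instance, for $\kappa<1$, is to descend until $s<\kappa\varepsilon$ and then move the goal until $s=\varepsilon$. Each descent phase is finite, because by (4) a step that does not end it lowers the value by at least $b\kappa^2\varepsilon^2$.

### 3.1 Convergence Analysis

We build a desingularizing function that depends on the goal and whose slope is cut off at a prescribed level $1/\gamma$. Descent steps will lower it, and the cut-off will keep goal revisions from raising it much.

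Put $J=\,]-K-1,K+1[$. A *system of bands* over a definable manifold consists, over each connected component, of finitely many definable $C^1$ functions $r_0<\dots<r_N$, where $r_0$ and $r_N$ are the endpoints of $J$. Their graphs are the *edges*, and the open sets between them are the *bands*.

**Proposition 3.2** *Let the family be tame, and let $Q\subset P$ be a definable $C^1$ manifold of pure dimension. There are a large set $Q'\subset Q$ and a bounded definable $C^1$ map $\Phi_0$ on $Q'$, with $\|D\Phi_0v\|\ge\|v\|$, that have the following property.*

*For every definable $\gamma:Q'\to\,]0,+\infty[$, there are*

- *a large set $Q''\subset Q'$ on which $\gamma$ is continuous, and a system of bands over $Q''$,*
- *a bounded definable $C^1$ map $\Phi_1$ on $Q''$,*
- *a bounded continuous function $V:Q''\times J\to\mathbb R$ that is $C^1$ on the bands,*

*such that*
$$\frac{c}{\rho+\gamma(p)}\le\partial_rV(p,r)\le\frac1{\gamma(p)},\tag{7}$$
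$$\big|D_pV(p,r)v+\partial_rV(p,r)\,D_pf(p,x)v\big|\le\|D\Phi_1v\|+\rho\,\partial_rV(p,r)\,\|D\Phi_0v\|.\tag{8}$$
*Here $(p,r)$ is any point of a band, $v\in T_pQ$, $(p,x)$ is any admissible state of finite tension, and $\rho=s_p(x)+|r-f_p(x)|^{1/2}$.*

*Proof* **Step 1: reaching every level.** We may assume that the model includes the zero model. For $y=(z,\eta)$, put
$$\tilde F(p,y)=F(p,z)+\eta|\eta|,\qquad \eta^2<K+1+\sup|F|.$$
Then $y$ ranges over a bounded manifold, and $\tilde F(p,\cdot)$ takes every value in $J$.

Given $(p,x)$ and $r$, take $z$ from (2) and solve $\tilde F=r$ for $\eta$. Since $\eta^2\le|r-f_p(x)|+Ks_p(x)^2$, we obtain $y$ with
$$\tilde F(p,y)=r,\qquad\|\nabla_y\tilde F(p,y)\|\le C\rho,\qquad\|D_p\tilde F(p,y)-D_pf(p,x)\|\le K\rho.\tag{9}$$

**Step 2: desingularization.** Let
$$\sigma(p,r)=\inf\{\|\nabla_y\tilde F(p,y)\|:\tilde F(p,y)=r\}.$$
For fixed $p$, this function has finitely many zeros. Otherwise (F2) would give a definable family of curves $y_N(r)$ on a fixed interval with $\tilde F(p,y_N(r))=r$ and gradient of norm at most $1/N$. Differentiation would give $\|y_N'\|\ge N$ outside a finite set, contrary to (F3).

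Where $\sigma>0$, select definably $y(p,r)$ with $\tilde F=r$ and $\|\nabla_y\tilde F\|\le2\sigma$. By (F1), over a large set there is a system of bands on each of which $\sigma>0$, $y$ is $C^1$, and every $\partial_ry_i$ has constant sign. Differentiating $\tilde F(p,y(p,r))=r$ gives $\|\partial_ry\|\ge1/(2\sigma)$. Define
$$V_0(p,r)=\int_{-K-1}^r\Big(1+\sum_i|\partial_ry_i(p,r')|\Big)dr'.$$
On each band, $V_0$ is the sum of $r$, a signed sum of the $y_i$, and a function of $p$ formed from one-sided limits of $y$ at the edges. So $V_0$ is bounded and definable. It is $C^1$ on the bands once the large set is shrunk. Moreover,
$$\partial_rV_0\ge\max\{1,\,1/(2\sigma)\}.\tag{10}$$

**Step 3: motion of the levels.** Put $\omega=-D_pV_0/\partial_rV_0$. Consider $W(p,y)=V_0(p,\tilde F(p,y))$ on the open set where $(p,\tilde F)$ lies in a band. We have
$$D_pW=\partial_rV_0\,(D_p\tilde F-\omega),\qquad \|\nabla_yW\|=\partial_rV_0\,\|\nabla_y\tilde F\|\ge\tfrac12.$$
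Lemma 2.1 gives a large set $Q'$ and a bounded definable $C^1$ map $\Psi$ such that
$$|D_p\tilde F(p,y)v-\omega(p,r)v|\le3\|\nabla_y\tilde F(p,y)\|\,\|D\Psi v\|\qquad\text{if }\tilde F(p,y)=r.$$
Take $\Phi_0(p)=C\,(\Psi(p),p)$ with $C\ge1$ large. By (9),
$$|D_pf(p,x)v-\omega(p,r)v|\le\rho\,\|D\Phi_0v\|.\tag{11}$$
So far $\gamma$ has not been used.

**Step 4: the cut-off.** Refine the bands, over a large set, so that $\partial_rV_0-1/\gamma$ has constant sign on each. Put
$$V(p,r)=\int_{-K-1}^r\min\{\partial_rV_0(p,r'),\,1/\gamma(p)\}\,dr'.$$
On each band, $V$ differs from $V_0$ or from $r/\gamma$ by a definable function of $p$. Thus $V$ is definable, and $0\le V\le V_0$.

Shrink the large set so that $\gamma$ is $C^1$ and $V$ is $C^1$ on every band and along every edge. Since $V(p,\cdot)$ is $1/\gamma(p)$-Lipschitz, $V$ is jointly continuous. By (9) we have $\sigma\le C\rho$, so (10) gives (7).

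On the bands we can write $V(p,r)=T(p,V_0(p,r))$, where $T(p,w)$ is bounded, definable and $C^1$, with $0\le\partial_wT\le1$. Apply Lemma 2.1 to $T$. It gives $Q''$ and $\Phi_1$ with $|D_pTv|\le\|D\Phi_1v\|$. Finally, $D_pV=D_pT-\partial_rV\,\omega$, and (8) follows from (11). □

The next lemma lets us differentiate $V$ along a process despite the edges.

**Lemma 3.1** *Let $(p(t),x(t))$ be admissible for $t$ in a compact interval, with $p(t)\in Q''$. Assume that $p$ and $r(t)=f_{p(t)}(x(t))$ are absolutely continuous. Assume also that, almost everywhere,*
$$s_{p(t)}(x(t))\le g(t)<+\infty,\qquad \dot r\le D_pf\,\dot p-e(t).$$
*Then, for almost every $\eta\in\,]0,1[$, the function $V_\eta(t)=V(p(t),r(t)+\eta)$ is continuous, and locally absolutely continuous outside a finite set. Almost everywhere,*
$$\dot V_\eta\le\|D\Phi_1\dot p\|+\partial_rV(p,r+\eta)\Big[(g+\sqrt\eta)\,\|D\Phi_0\dot p\|-e\Big].\tag{12}$$

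*Proof* Each function $r_j(p(t))-r(t)$ is continuous and of bounded variation. By Banach's indicatrix theorem, it takes almost every value $\eta$ only finitely often. At all other times $(p,r+\eta)$ lies in a band. The chain rule and (8), with $\rho\le g+\sqrt\eta$, give (12). □

We can now prove the main result.

**Theorem 3.1** *Let the family be tame and let $\varepsilon$ be a definable tolerance. There is a bounded definable map $\Phi$ on $P$, depending only on the family and on $\varepsilon$, with the following properties. Write $\Lambda=1+\operatorname{Var}(\Phi\circ p)$.*

(i) *Every admissible process satisfying* (4) *and* (5) *obeys*
$$\sum_k\frac{A_k}{\sqrt{A_k}+\varepsilon(p_k)}\le C\Lambda.\tag{13}$$

(ii) *Under Assumption 3.1, every process of Method 3.1 obeys*
$$\sum_kq(x^k,x^{k+1})\le\frac1{\sqrt a}\sum_k\sqrt{A_k}\le\frac{C\Lambda}\kappa.\tag{14}$$

*The constant $C$ depends only on the family, $\varepsilon$, $a$, $b$ and $L$.*

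*Proof* Decompose $P$ into cells and apply Proposition 3.2 to each, with $\gamma=\varepsilon$. What is left of each cell has smaller dimension, so we may decompose it and repeat. This yields a finite partition of $P$ into manifolds $Q_j$, each with its own $V$, $\Phi_0$ and $\Phi_1$. On $Q_j$ put
$$\Phi(p)=(j,\,p,\,\Phi_0(p),\,\Phi_1(p)),$$
padded with zeros. We may assume that $\Lambda<+\infty$. Since $j$ is a coordinate of $\Phi$, the time interval splits into at most $\Lambda$ intervals, some possibly points, on each of which $p(t)$ stays in one $Q_j$. Fix such an interval $I$.

Let $t_k\in I$. Apply (7) to the state $(p_k,x^{k+1})$ and to levels $r$ between $f_{p_k}(x^{k+1})$ and $f_{p_k}(x^k)$. By (4), $\rho\le(1+b^{-1/2})\sqrt{A_k}$. Integration in $r$ gives
$$V\big(p_k,f_{p_k}(x^k)\big)-V\big(p_k,f_{p_k}(x^{k+1})\big)\ge\frac{c\,A_k}{\sqrt{A_k}+\varepsilon(p_k)}.\tag{15}$$

Suppose that also $t_{k+1}\in I$. Apply Lemma 3.1 on $[t_k,t_{k+1}]$ with $x(t)=x^{k+1}$, $e=0$ and $g=\varepsilon(p(t))$, as (5) permits. By (7), $g\,\partial_rV\le1$. Also, $\varepsilon\circ p$ has a positive minimum on this interval. Integrating (12) and letting $\eta\to0$, we obtain
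$$V\big(p_{k+1},f_{p_{k+1}}(x^{k+1})\big)-V\big(p_k,f_{p_k}(x^{k+1})\big)\le\int_{t_k}^{t_{k+1}}\big(\|D\Phi_0\dot p\|+\|D\Phi_1\dot p\|\big)dt.\tag{16}$$

Inequalities (15) and (16) telescope, and $V$ is bounded. Hence the terms of (13) with $t_k\in I$ add up to at most $C(1+\operatorname{Var}_I(\Phi\circ p))$. Summing over the intervals proves (i).

For (ii), let $k\ge1$. Under (L1), conditions (4) and (6) give
$$\kappa\varepsilon(p_k)\le s_{p_k}(x^k)\le\sqrt{A_{k-1}/b}+L\|p_k-p_{k-1}\|.$$
Under (L2), conditions (3), (4) and (6) give
$$\kappa\varepsilon(p_k)\le\sqrt{A_k/b}+L\sqrt{A_k/a}.$$
Put $\Sigma=\sum_{k=1}^N\sqrt{A_k}$. We have $A_0\le2K$ and $\sum_k\|p_k-p_{k-1}\|\le\Lambda$. So in either case
$$\sum_{k=1}^N\big(\sqrt{A_k}+\varepsilon(p_k)\big)\le\frac C\kappa(\Sigma+\Lambda).$$
The Cauchy–Schwarz inequality and (13) now give $\Sigma^2\le C\Lambda(\Sigma+\Lambda)/\kappa$. Thus $\Sigma\le C\Lambda/\kappa$ for every $N$. Together with (3), this proves (14). □

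**Corollary 3.1** *Let the family be tame and let Assumption 3.1 hold.*

(i) *If $X$ lies in a Banach space, $q(x,y)\ge\beta_1\|x-y\|$ with $\beta_1>0$, and $\operatorname{Var}(\Phi\circ p)<+\infty$, then $\{x^k\}$ converges in that space.*

(ii) *Suppose that $p(\cdot)$ runs monotonically along a curve from a fixed definable family, for instance that $d=1$ and $p$ is monotone. Then the total cost is at most $C/\kappa$, whatever the timing.*

(iii) *In* (ii), *one constant $C$ serves for all constant tolerances $\varepsilon\in\,]0,1]$.*

*Proof* Item (i) follows from (14), and item (ii) from (14) and (F3). For (iii), add $\varepsilon$ to the goal as a coordinate on which $f$ does not depend. The family remains tame on $P\times\,]0,1]$, and the curves on which the new coordinate is constant still form a definable family. Apply (ii). □

For arbitrary paths, Euclidean length controls the cost on average.

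**Corollary 3.2** *Let the family be tame and let Assumption 3.1 hold. There is $C$ with the following property. For every constant tolerance $\varepsilon\in\,]0,1]$ and every locally Lipschitz path $p$ in $\mathbb R^d$ of finite length $l$, there is a measurable $\Theta:\mathbb R^d\to[0,+\infty]$ with*
$$\int\Theta(v)\,dv\le C(1+l),$$
*such that every process of Method 3.1 along a translate $p+v$ lying in $P$ has total cost at most $\Theta(v)/\kappa$.*

*Proof* Take $\Phi$ on $P\times\,]0,1]$ as above, and extend $\Phi_\varepsilon=\Phi(\cdot,\varepsilon)$ by zero outside $P$. Let $Z_\varepsilon\subset\overline P$ be the set of points near which it is not $C^1$. By (F1) and (F3), the $(d-1)$-dimensional measure of $Z_\varepsilon$ and the integral of $\|D\Phi_\varepsilon\|$ are bounded uniformly in $\varepsilon$.

Parametrize $p$ by arc length, and let $n(v)$ be the number of times at which $p+v\in Z_\varepsilon$. Then
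$$\operatorname{Var}(\Phi_\varepsilon\circ(p+v))\le\int_0^l\|D\Phi_\varepsilon(p(t)+v)\|\,dt+Cn(v).$$
The first term has $v$-integral at most $Cl$, by Fubini's theorem. So has the second, by the area formula for $(t,z)\mapsto z-p(t)$ on $]0,l[\,\times Z_\varepsilon$. The relevant $v$ lie in a translate of the bounded set $P$. Now use (14). □

**Remark 3.2** The averaging cannot be dropped. Take $f_p(x)=px$ on $[-1,1]$ and let $p$ alternate between $\varepsilon$ and $-\varepsilon$. Each passage has length $2\varepsilon$, and after it proximal steps satisfying (6) cross the whole interval.

### 3.2 Continuous Time

Here reduction and production take place simultaneously. The goal is scalar, and its pace may respond to the tension, provided that it does not increase with it. The proof uses the fact that $\Phi_0$ in Proposition 3.2 is independent of $\gamma$.

**Theorem 3.2** *Let $P$ be a bounded open interval and let the family be tame. Let $\beta:P\times[0,+\infty[\,\to\,]0,+\infty[$ be definable and nonincreasing in its second variable, and let $\Gamma\ge1$. There is $C$ with the following property.*

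*Let $\nu\in\,]0,1]$. Let $(p(t),x(t))$ be admissible on a time interval, with $p$ and $r(t)=f_{p(t)}(x(t))$ locally absolutely continuous. Suppose that a finite measurable function $g$ satisfies, almost everywhere,*
$$s_p(x)\le g,\qquad \dot r\le D_pf\,\dot p-g^2/\Gamma,\qquad \Gamma^{-1}\nu\beta(p,g)\le\dot p\le\Gamma\nu\beta(p,g).\tag{17}$$
*Then $\int g\,dt\le C$.*

*Proof* Add $\nu$ as a goal coordinate on which $f$ does not depend. Apply Proposition 3.2 to $Q=P\times\,]0,1[$, with
$$m=\|\partial_p\Phi_0\|\ge1,\qquad \gamma(p,\nu)=\sup\{u>0:\ u\le2\Gamma^2\nu\,m(p,\nu)\,\beta(p,u)\}.$$
This $\gamma$ is definable, positive and finite.

For all but finitely many $\nu$, the line $P\times\{\nu\}$ has a uniformly bounded number of points outside $Q''$. For each remaining $\nu$, including $\nu=1$, apply the proposition to $Q=P\times\{\nu\}$ instead. Since $p$ is strictly increasing, it suffices to obtain a uniform bound on compact time intervals where $(p,\nu)\in Q''$. By (F3), the integrals of $m\dot p$ and $\|D\Phi_1\dot p\|$ over such intervals are uniformly bounded.

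If $g\le\gamma$, then $g\,\partial_rV\le1$ by (7). If $g>\gamma$, then $m\dot p\le\Gamma\nu m\beta(p,g)<g/(2\Gamma)$. In both cases,
$$\partial_rV\,\big(g\,m\dot p-g^2/\Gamma\big)\le m\dot p-\partial_rV\,g^2/(2\Gamma).$$
Hence (7) and (12) give
$$\dot V_\eta\le\|D\Phi_1\dot p\|+\Big(1+\frac{\sqrt\eta}\gamma\Big)m\dot p-\frac{c\,g^2}{g+\sqrt\eta+\gamma}.$$
Integrating and letting $\eta\to0$, we obtain $\int g^2/(g+\gamma)\,dt\le C$. This bounds the integral of $g$ over the set where $g\ge\gamma/2$.

Where $g<\gamma/2$, the definition of $\gamma$ provides $u>g$ with $u\le2\Gamma^2\nu m\beta(p,u)$. The monotonicity of $\beta$ then gives
$$g\le2\Gamma^2\nu m\beta(p,g)\le2\Gamma^3m\dot p,$$
and the right-hand side has bounded integral. □

In the setting of Proposition 3.1(ii), the theorem bounds the $\mathcal H$-length of gradient flows that stay in $B$, satisfy the energy identity and have a pace as in (17). We give one instance.

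**Corollary 3.3** *Let $\Omega\subset\mathbb R^n$, $n\le3$, be a bounded smooth domain. Consider Dirichlet boundary conditions and an initial datum in $H^1_0(\Omega)$.*

(i) *Let $\phi(t)$ be an $L^2(\Omega)$-valued function, analytic near $[0,1]$. The solutions of*
$$\nu\,\partial_tu=\Delta u-u^3+u+\phi(t)$$
*satisfy $\int_0^1\|\partial_tu\|_{L^2}\,dt\le C$, with $C$ independent of $\nu\in\,]0,1]$.*

(ii) *Let $\phi\in L^2(\Omega)$. Let $h(t)=(1+t)^{-\alpha}$ with $\alpha>0$, or $h(t)=1/\log(2+t)$. The solution of*
$$\partial_tu=\Delta u-u^3+u+h(t)\phi$$
*satisfies $\int_0^{\infty}\|\partial_tu\|_{L^2}\,dt<+\infty$. In particular, it converges in $L^2(\Omega)$.*

*Proof* Take $\mathcal V=H^1_0(\Omega)$, $\mathcal H=L^2(\Omega)$ and
$$f_p(u)=\int_\Omega\Big(\tfrac12|\nabla u|^2+\tfrac14(u^2-1)^2-\phi_p\,u\Big),$$
with $\phi_p=\phi(p)$ in (i) and $\phi_p=-p\phi$ in (ii). This functional is analytic. By the compact embedding of $H^1_0$ in $L^4$, its $\mathcal V$-gradient and its Hessian are compact perturbations of the identity. So Proposition 3.1(ii) applies on every closed ball.

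The functional is convex up to a quadratic term in $L^2$. Hence solutions are global and satisfy the energy identity [18]. In (i), use the time $t/\nu$ and the goal $p=t$, so that $\beta=1$. In (ii), use $\nu=1$ and $p=-h(t)\in\,]-2,0[$. Then $\beta(p)=\alpha|p|^{1+1/\alpha}$ or $\beta(p)=p^2e^{1/p}$, and both are definable in $\mathbb R_{\rm an,exp}$. In each case (17) holds with $\Gamma=1$ and $g=s_p(u)$, which is the $L^2$-speed of $u$.

Finally, $|D_pf|\le C(f+C)$, and $p$ is monotone and bounded. By Gronwall's inequality and coercivity, $u$ stays in a ball of $\mathcal V$ independent of $\nu$. Theorem 3.2 applies. □

## 4 Variational Rationality and Tension Production

In VR terms [1, 5], $A_k$ is the advantage to change and $q(x^k,x^{k+1})$ is the inconvenience. Conditions (3) and (4) describe goal striving. Conditions (5) and (6) add a rule for switching between striving and goal setting. The agent does not revise a goal while the tension is intolerable, and does not spend effort on a tension that is already slight. Both tests use only the current state.

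Under the assumptions of Theorem 3.1, this rule makes the lifetime cost of change finite whenever the goals have finite variation as measured by $\Phi$. If costs dominate a complete norm, the positions converge, which is habit formation in the VR sense. No symmetry of $q$ is used.

The theorem also separates two ways of being demanding. An agent who lowers both constant thresholds in the same proportion keeps the same cost bound along a definable goal path, by Corollary 3.1(iii). An agent who lowers only the release threshold may pay in proportion to $1/\kappa$, as we now show.

## 5 Comparison of Partial and Deep Tension Release

Let $G(\xi,\zeta)=100(\zeta-\xi^2)^2+(\xi-1)^2$ be Rosenbrock's function [19]. For $p=(\mu,\delta)\in[-3,1]\times\,]0,1]$ and $x\in\mathbb R^2$, put
$$f_p(x)=\delta^4G\Big(\frac{x_1-\mu}\delta,x_2\Big)=100\big(\delta^2x_2-(x_1-\mu)^2\big)^2+\delta^2(x_1-\mu-\delta)^2.\tag{18}$$
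Let $q$ be the Euclidean distance and $s_p=\|\nabla f_p\|$. On bounded sets this polynomial family is tame and satisfies Assumption 3.1. Take $a=b=1/2$, so that exact proximal steps with parameter one satisfy (3) and (4).

**Theorem 5.1** *There are constants $0<g_0\le g_1$ and $\delta_0\in\,]0,1/4]$ such that the following hold for* (18)*, with the tolerance $\varepsilon(p)=g_1\delta^3$.*

(i) *For each $\delta\le\delta_0$, there is a process of Method 3.1 along $p(t)=(t,\delta)$, $0\le t\le1$, with $\kappa=g_0\delta/g_1$ and total cost at least $c/\kappa$. All these processes stay in one bounded set.*

(ii) *Along the segment $p=(-3\delta,\delta)$, $\delta\downarrow0$, there is a bounded process that satisfies* (3)–(5) *and does not converge. It alternately descends until $\|\nabla f_p\|<g_0\delta^4$ and halves $\delta$.*

*Both conclusions hold for every choice of descent steps satisfying* (3) *and* (4)*.*

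*Proof* Write $\xi=(x_1-\mu)/\delta$ and $\zeta=x_2$. Then
$$\delta^4\|\nabla G\|\le\|\nabla f_p\|\le\delta^3\|\nabla G\|.\tag{19}$$
Consider the boxes
$$N_+=\{|\xi-1|\le0.01,\ |\zeta-1|\le0.01\},\qquad N_-=\{|\xi+1|\le0.02,\ |\zeta-1|\le0.01\}.$$
On $N_-$ we have $G<5$. The set $\{G\le5\}$ is compact, and $(1,1)$ is the only critical point of $G$. Hence there is $g_0>0$ with $\|\nabla G\|\ge g_0$ on $\{G\le5\}\setminus N_+$. Let $g_1$ be the maximum of $\|\nabla G\|$ on the rectangle
$$N_0=\{|\xi|\le1.02,\ |\zeta-1|\le0.01\}.$$

Fix the goal and start in $N_-$. Make steps satisfying (3) and (4) until $\|\nabla f_p\|<g_0\delta^4$. By (4) this takes finitely many steps, and by (19) the last point lies in $N_+$.

Since $A_k\le5\delta^4$, condition (3) shows that each step changes $\xi$ by at most $\sqrt{10}\,\delta$. For $\delta\le\delta_0:=1/20$ this is less than $0.2$, so some iterate has $|\xi|\le0.1$. At that iterate, $G\le5$ forces
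$$\zeta\le0.01+\sqrt{0.05}<1/4.$$
Thus, during the phase, $x_2$ goes from at least $0.99$ to below $1/4$ and back. The phase therefore costs more than one.

(i) After each phase, increase $\mu$ by $2\delta$. This replaces $\xi$ by $\xi-2$, so it carries $N_+$ into $N_-$ through $N_0$. By (19), condition (5) holds. The stopping rule gives (6) with $\kappa=g_0\delta/g_1$. There are at least $1/(2\delta)$ phases, which gives the lower bound.

(ii) Along this segment $\xi=3+x_1/\delta$. Halving $\delta$ moves $\xi$ monotonically to $2\xi-3$. This again carries $N_+$ into $N_-$ through $N_0$, so (5) holds. There are infinitely many phases, and $x_2$ does not converge. □

The paths in (i) form a definable family, so Corollary 3.1(ii) bounds the same costs by $C/\kappa$. The order in (14) is therefore optimal. In (ii), keep the objective, the segment and the tolerance, and impose (6) with any fixed $\kappa>0$. Then every bounded process converges. The divergence is thus caused by solving each subproblem too accurately relative to the tension that the next revision creates.

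## 6 Conclusions

We have added tension production to dual descent. For tame families with Lipschitz tension, the two-threshold rule bounds the total cost by the variation of the goal path in bounded definable coordinates. The result covers nonsmooth definable objectives and analytic functionals of Fredholm type, and its dependence on the ratio of the thresholds is optimal. We have not obtained convergence rates or effective bounds on $\Phi$, and our continuous-time theorem is restricted to scalar goals.
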